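# How Much Is Prior Knowledge Worth in Non-Stationary Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Non-Stationary Reinforcement Learning (NS-RL) with geometric change-points of rate $\eta=\Theta(T^{-\xi})$, and compare prior-free agents with the best agent that knows both $\eta$ and the law of the environments. For every stationary law whose nonzero jumps are bounded away from zero, we show that the optimal informed regret is $(\Gamma+o(1))T\sqrt\eta$, and we give a variational formula for $\Gamma$. We then construct one prior-free algorithm that attains this constant for all such laws and rates simultaneously. It combines a black-box stationary learner, a change detector and an exploration schedule that is itself learned. For a known finite set of environments, we also bound the remaining gap: prior knowledge that carries $I$ nats saves at most $\tilde O(\sqrt{T(1+I)}+T\eta^{2/3})$ regret. The first term is optimal up to logarithmic factors.

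## 1 INTRODUCTION

An agent in a changing environment must keep testing policies that it has already rejected. How often it should do so depends on how frequent the changes are and what they tend to look like. A *prior-free* agent is told neither.

Prior-free agents can achieve the minimax order $\tilde O(\sqrt{LT})$ for $L$ changes in $T$ rounds. Auer et al. (2019) proved this for bandits, and Wei and Luo (2021) extended it to RL with the black-box reduction MASTER. Gerogiannis et al. (2024) showed how much such a statement can conceal: MASTER's bound is trivial up to $T=4\times10^{14}$. In their experiments with geometric change-points, MASTER loses to random restarts tuned with the true change rate. It also loses to QCD+, which restarts a stationary learner through Quickest Change Detection (QCD) and never forces exploration. Detection-based methods now have guarantees in many settings (Besson et al., 2022; Huang et al., 2025; Gerogiannis et al., 2025, 2026), but these also concern worst-case order.

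Order optimality leaves the underlying question open. On a given problem, how much better is an agent that knows the non-stationarity? We answer this for the strongest such competitor, the Bayes-optimal agent that knows the change rate and the entire law of the environments.

The closest results with this benchmark concern Markovian bandits. Ortner et al. (2012) obtain excess regret $\tilde O(\sqrt T)$ for restless bandits, and Zhou et al. (2021) obtain $\tilde O(T^{2/3})$ for regime-switching bandits. Their constants depend on the mixing of a fixed finite chain. Here the mixing time grows polynomially with $T$, and the environments need not be Markov or finite in number. Bandit-over-bandit tuning (Cheung et al., 2019) faces a different obstacle. The reward between two changes fluctuates on the scale $1/\eta$, while the differences to be learned have size $1/\sqrt\eta$.

Our starting point is that, once a change has been detected, the environments on both sides of it can be estimated at negligible cost. The agent can then compute what *every* exploration schedule would have cost. To first order, NS-RL becomes a prediction problem with full information. The contributions are as follows.

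- We determine the exact leading constant of the optimal informed regret, law by law. This is a non-stationary counterpart of the constant of Lai and Robbins (1985).
- We give a single prior-free algorithm that attains it, with no assumption on reward gaps, mixing or ergodicity.
- We show that the constant is positive exactly when a harmful change can leave all optimal policies untouched.
- For a known finite set of environments, we bound the value of prior knowledge by its information content and prove a matching lower bound.

Several ideas come from earlier work. The square-root trade-off between inspection and delay is due to Barlow et al. (1963). Sampling more under suspicion is the principle of data-efficient QCD (Banerjee and Veeravalli, 2012). Competing with finite-memory rules, and bounding excess loss by redundancy, come from universal prediction (Algoet, 1994; Merhav and Feder, 1998). Hiding a change in a rarely played arm follows Garivier and Moulines (2011).

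## 2 PRELIMINARIES

**Notation**: $\|\cdot\|$ is the maximum norm, and $\lambda=\lceil\log T\rceil$. Limits are taken as $T\to\infty$, and $\tilde O(\cdot)$ hides powers of $\lambda$.

### 2.1 Problem Formulation And Definitions

**Definition 1.** There are a set $\Pi$ of $K$ policies, a finite outcome set $\mathcal O$ and a reward function $r:\mathcal O\to[0,1]$. An *environment* $\theta$ assigns a distribution $\theta(a)$ on $\mathcal O$ to each $a\in\Pi$. Playing $a$ reveals a fresh outcome from $\theta(a)$. We write $f_\theta(a)$ for the mean reward, $f^*_\theta=\max_a f_\theta(a)$, and $\Delta_\theta(a)=f^*_\theta-f_\theta(a)$. The smallest positive gap is $\Delta_{\min}(\theta)$, set to $1$ if there is none.

This covers Bernoulli bandits. It also covers finite-horizon tabular Markov decision processes with finitely many reward values, where a round is an episode and an outcome is a trajectory.

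**Definition 2.** Each round $t\ge2$ is a change-point independently with probability $\eta=\Theta(T^{-\xi})$, where $\xi\in(0,1)$. The change-points cut the horizon into $N$ segments, and we put $L=\eta T$. Segment $k$ has environment $\theta_k$, with $\theta_{k+1}\ne\theta_k$. The sequence $(\theta_k)$ is independent of the change-points, and its law $\mu$ is the *source*. The dynamic regret $\mathrm{Reg}$ is the expected sum of the gaps of the policies played, each measured in the current environment. The *informed regret* $\mathrm{Reg}^*$ is its infimum over all algorithms, which may depend on $(\mu,\eta,T)$.

In this notation the minimax order $\sqrt{LT}$ equals $T\sqrt\eta=L/\sqrt\eta$.

**Assumption 1.** The source is stationary and does not depend on $T$. For some $\delta>0$, almost surely each $\|\theta_{k+1}(a)-\theta_k(a)\|$ is either $0$ or at least $\delta$.

The agent does not know $\delta$. We extend the source to all $k\in\mathbb Z$, and let $\nu_0$ be the conditional law of $\theta_1$ given $\theta_0,\theta_{-1},\dots$

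**Assumption 2.** The base learner $\mathcal B$ can be run on any nonempty subset of $\Pi$. Let $\beta_\theta(t)$ be its $t$-round expected regret in the fixed environment $\theta$ against the best policy of the subset, maximized over subsets. Then $\beta_\theta(t)=O(\sqrt t)$ uniformly in $\theta$, and $\beta_\theta(t)=o(\sqrt t)$ for each $\theta$.

The anytime version of KL-UCB-Switch (Garivier et al., 2022) is one such learner.

### 2.2 Monitoring Routines

**Definition 3.** A change from $\theta$ to $\theta'$ is *hidden* if $\theta'(a)=\theta(a)$ for every $\theta$-optimal policy $a$. Put $g(\theta,\theta')=f^*_{\theta'}-f^*_\theta\ge0$ for a hidden change, and $g(\theta,\theta')=0$ otherwise.

We describe the search for hidden changes in continuous time, where one unit stands for $1/\sqrt\eta$ rounds. It uses a sequential test called an *audit* (Appendix A.2). An audit of strength $h$ takes at most $3Kh$ samples on average if nothing has changed. It exposes a change of size $x$ with probability at least
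$$\alpha_h(x)=(1-h^{-2})\min\{1,hx^4/512\}^2 .$$
The strength can be any integer $h\ge2$ with $2K|\mathcal O|e^{-2\sqrt h}\le1/12$.

**Definition 4.** A *routine* $R$ consists of a period $p>0$, a strength $h$, an integer $m\ge1$ and a decision tree that takes at most $m$ samples. Each node specifies a policy and a time in $[0,p]$. The outcome selects the next node, if any, and times never decrease along a branch. An audit is held right after the $m$-th sample, if there is one, and another is held at time $p$.

Suppose outcomes follow $\theta$ before time $s$ and $\theta'$ from then on, and let $\tau_s$ be the time of the first audit at or after $s$. The *cost rate* and the *delay* of $R$ are
$$c_R(\theta)=\frac1p\Big(\mathbb E_\theta\sum_{\text{tree samples }a}\Delta_\theta(a)+6Kh\Big),$$
$$d_R(\theta,\theta')=\frac1p\int_0^p\mathbb E[\tau_s-s]\,ds+p\Big(\frac1{\alpha_h(\|\theta-\theta'\|)}-1\Big).$$

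Both are continuous on $\{\theta\ne\theta'\}$. For a law $\nu$ of the next environment, define
$$V(\theta,\nu)=\inf_R\Big\{c_R(\theta)+\int g(\theta,\theta')\,d_R(\theta,\theta')\,\nu(d\theta')\Big\},\qquad \Gamma(\mu)=\mathbb E\,V(\theta_0,\nu_0).$$
By continuity in the times, the countably many routines with rational period and times give the same infimum. Under Assumption 1, any single routine shows that $\Gamma(\mu)<\infty$.

## 3 THEORETICAL ANALYSIS

All proofs are in Appendix B.

### 3.1 The Regret Of An Informed Agent

An informed agent faces a partially observed control problem, and its optimal strategy need not be periodic. Even so, it cannot beat the best routines.

**Theorem 1.** Under Assumption 1, $\displaystyle\liminf_{T\to\infty}\frac{\mathrm{Reg}^*}{T\sqrt\eta}\ge\Gamma(\mu)$.

### 3.2 A Prior-Free Algorithm With The Same Constant

Our algorithm is QCD with Learned Exploration (QCD-LE). Like QCD+, it restarts $\mathcal B$ whenever a detector fires. After each restart, it estimates the environment and picks a routine to run alongside $\mathcal B$. The routine is picked by exponential weights over rules that look at recent environments.

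**Theorem 2.** Let $\mathcal B$ satisfy Assumption 2. QCD-LE takes only $T,\Pi,\mathcal O,r$ and $\mathcal B$ as inputs. For every $\xi\in(0,1)$ and every source satisfying Assumption 1, its regret obeys
$$\lim_{T\to\infty}\frac{\mathrm{Reg}}{T\sqrt\eta}=\lim_{T\to\infty}\frac{\mathrm{Reg}^*}{T\sqrt\eta}=\Gamma(\mu).$$

**Corollary 1.** Let $\bar g=\int g(\theta_0,\theta')\,\nu_0(d\theta')$. Under Assumption 1,
$$\Gamma(\mu)\ge\mathbb E\sqrt{2\Delta_{\min}(\theta_0)\,\bar g},$$
with equality for two policies with deterministic outcomes. Moreover, $\Gamma(\mu)>0$ if and only if $\mathbb P(g(\theta_0,\theta_1)>0)>0$. In that case QCD-LE satisfies $\mathrm{Reg}/\mathrm{Reg}^*\to1$.

Thus, when harmful hidden changes can occur, no prior-based method improves on QCD-LE by even a constant factor in the limit. When they cannot occur, QCD-LE learns to explore less and its regret is $o(\sqrt{LT})$.

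### 3.3 The Price Of Not Knowing The Source

The speed of convergence depends on how much there is to learn about the source. To isolate this effect, let the environments lie in a known finite set $\Theta$. The agent selects a reference law $Q$ on sequences in $\Theta$. The information it lacks is
$$I=\mathbb E_N\,\mathrm{KL}(\mu_N\,\|\,Q_N),$$
where the subscript denotes the law of the first $N$ environments. In this subsection the source need not be stationary, and it may depend on $T$.

**Theorem 3.** There is an algorithm with inputs $T,\Theta,Q$ such that, for every $\xi\in(0,1)$ and every source on $\Theta$,
$$\mathrm{Reg}-\mathrm{Reg}^*=\tilde O\big(\sqrt{T(1+I)}+T\eta^{2/3}\big).$$
The hidden constants do not depend on $\mu$ or $Q$.

For Markov sources of a fixed order, the mixture of Krichevsky and Trofimov (1981) has $I=O(\log T)$. The excess regret is then $\tilde O(\sqrt T+T\eta^{2/3})$ for every transition matrix. This is polynomially smaller than $\sqrt{LT}$ for every $\xi$.

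**Theorem 4.** There are a set $\Theta$ of four environments and a constant $c>0$ with the following property. For large $T$ and $\max\{1,\eta^2T\}\le k\le cL$, there is a law $Q$ such that every algorithm, even one that knows $\eta$ and $Q$, has
$$\mathrm{Reg}-\mathrm{Reg}^*\ge c\sqrt{T(k+I/\log T)}$$
for some source on $\Theta$.

Taking any admissible $k\ge T\eta^{4/3}$ gives sources on which Theorem 3 is tight up to logarithmic factors.

## 4 SUMMARY AND OUTLOOK

Under geometric change-points and Assumption 1, knowing the change rate and the source is worth nothing to first order. A restarting algorithm with learned exploration has the same leading constant as the Bayes-optimal agent. For a known finite set of environments, $I$ nats of prior knowledge are worth about $\sqrt{TI}$ in the worst case.

These results concern what is statistically possible. Theorem 2 is asymptotic, QCD-LE enumerates policies, and we make no claim about practical horizons or running time. We do not know whether the lower bound on the jumps can be dropped, or whether the term $T\eta^{2/3}$ is needed when $I$ is small.

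## A ALGORITHMIC IMPLEMENTATIONS

Put
$$A=\lambda^2,\qquad n_0=\lambda^{12},\qquad \varepsilon=\lambda^{-5},\qquad \zeta=\lambda^{-4},\qquad \mathrm{rad}(w)=2\sqrt{\lambda/w}.$$
A *check* plays every policy $A$ times.

### A.1 The Pilot

Start a check in round $KAi^2+1$ for $i=0,1,\dots$ In all other rounds, run Exp3.S tuned for $4\lambda^3$ switches. Count the pairs of consecutive checks whose empirical environments differ by more than $2\,\mathrm{rad}(A)$. When the count reaches $\lambda^3$, say in round $\hat t$, stop and return $\hat\eta=\lambda^3/\hat t$.

### A.2 The Audit

An audit against an estimate $\hat\theta$ runs in stages $j=0,1,\dots$ as long as $w_j=2^jh\le n_0$. Stage $j$ plays every policy $w_j$ times. It *passes* if its empirical environment is within $\varepsilon+w_j^{-1/4}$ of $\hat\theta$. After a pass, the audit stops with probability $3/4$. In all other cases it continues.

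### A.3 The QCD-LE Algorithm

An *adviser* is a continuous map from the last $j$ environments to distributions on a finite set of rational routines. Fix a sequence of advisers that is dense, in the uniform norm, for every $j$ and every such finite set.

**Algorithm 1** (QCD-LE at level $J$). Run the pilot, start Hedge on the first $J$ advisers, and repeat the following *phase*.

1. **Estimate.** Play every policy $n_0$ times to obtain $\hat\theta$. Let $S=\{a:\Delta_{\hat\theta}(a)\le\zeta\}$.

2. **Score.** Let $\hat\theta^-$ and $S^-$ come from the previous phase, if there is one. Put
$$\hat g=(f^*_{\hat\theta}-f^*_{\hat\theta^-})_+\,\mathbf 1\big[\|\hat\theta(a)-\hat\theta^-(a)\|\le2\varepsilon\text{ for all }a\in S^-\big].$$
The score of a routine $R$ is $c_R(\hat\theta^-)+\hat g\,d_R(\hat\theta^-,\hat\theta)$ if $\|\hat\theta-\hat\theta^-\|\ge1/(2J)$, and zero otherwise. Charge each adviser the mean score of its previous recommendation.

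3. **Choose.** Give the advisers the recent estimates, padded arbitrarily at the start. Draw a routine from the Hedge mixture of their recommendations.

4. **Monitor.** Repeat the routine in cycles of $\lceil p/\sqrt{\hat\eta}\rceil+m+4Kn_0$ rounds. Samples and audits scheduled at time $s$ are served in order, starting after $\lfloor s/\sqrt{\hat\eta}\rfloor$ rounds of the cycle. In the other rounds, run a fresh copy of $\mathcal B$ on $S$. After every $\lceil\lambda^{-3}\hat\eta^{-1/2}\rceil$ steps of $\mathcal B$, insert a *sweep* that plays each policy of $S$ once. The routine and $\mathcal B$ each see only their own samples.

5. **Detect.** End the phase as soon as, for some $a$ and $w$, the last $w$ samples of $a$ taken in Step 4 have an empirical law at distance more than $\varepsilon+\mathrm{rad}(w)$ from $\hat\theta(a)$.

QCD-LE uses a slowly growing level $J=J(T)$, specified in Appendix B.4.

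### A.4 The Algorithm For A Known Finite Set

Run the pilot, and set $b=\lfloor\min\{\sqrt T,\hat\eta^{-2/3}\}\rfloor$. Perform one check, and then repeat *blocks* that consist of $b$ free rounds followed by a check. The *label* of a check is the element of $\Theta$ nearest to its empirical environment. Let $Z_i$ be the label preceding block $i$.

For a strategy $\pi$ on the free rounds, let $c(\pi)$ be its expected regret in the environment $Z_i$. Let $d_z(\pi)$ be its expected post-change regret when $Z_i$ changes to $z$ in a uniformly random free round, with $d_{Z_i}=0$. For a distribution $q$ on $\Theta$, put
$$F_q(\pi)=c(\pi)+\sum_z q(z)d_z(\pi).$$
For an integer $x\in[1,b]$, the strategy $\pi^x$ inserts a check after every $x$ other rounds. It follows $\pi$ until some label differs from $Z_i$. From then on, between checks it plays an optimal policy of the latest label.

Let $\tilde Q$ be the model in which the source is $Q$ and the change rate is uniform on $[0,1]$. In block $i$, do the following.

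1. Compute the $\tilde Q$-law $q_i$ of $Z_{i+1}$, given the pilot's checks and $Z_1,\dots,Z_i$.
2. Find a minimizer $\hat\pi_i$ of $F_{q_i}$.
3. Play $\hat\pi_i^x$, where $x$ is drawn from the powers of two in $[1,b]$ by Prod. Prod uses the rate $1/(4\sqrt T)$ and the losses $\ell_i(x)=c(\hat\pi_i^x)+d_{Z_{i+1}}(\hat\pi_i^x)$.

## B THEORETICAL PROOFS

### B.1 Theory Preliminaries

We use three published results.

- **Exp3.S** (Auer et al., 2002, Section 8). When tuned for $n\ge1$ switches and horizon $T$, its expected regret over any $t\le T$ rounds, against any sequence with at most $n$ switches, is $O(\sqrt{KnT\log(KT)})$.
- **Hedge** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). For finitely many experts and bounded losses, the mixture loss exceeds each expert's loss by $O(\sqrt n)$ after $n$ steps, for all $n$.
- **Prod** (Cesa-Bianchi et al., 2007, Lemma 2). With $n$ experts, rate $\gamma$ and losses in $[0,1/(2\gamma)]$, the mixture loss exceeds that of expert $x$ by at most $(\log n)/\gamma+\gamma\sum_i\ell_i(x)^2$.

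Throughout, $T$ is large. Let $\mathcal E$ be the event that, for all $w$, every run of $w$ consecutive samples of a policy within one segment has an empirical law within $\mathrm{rad}(w)$ of the true one. Draw the samples for each segment and policy in advance. Hoeffding's inequality and a union bound then give $\mathbb P(\mathcal E^c)=O(T^{-5})$. Note that $\mathrm{rad}(n_0)\le\varepsilon$ and $\mathrm{rad}(A)\to0$.

**Lemma 1.** Fix $J$. Suppose that $T^{-1+1/J}\le\eta\le T^{-1/J}$ and that consecutive environments differ by at least $1/J$. With probability $1-O(T^{-2})$, the pilot sees at most $4\lambda^3$ changes and returns $\hat\eta=(1+o(1))\eta$. Its regret is $\tilde O(\sqrt T)$. These bounds are uniform in $\eta$ and the environments.

**Proof**: On $\mathcal E$, a pair of checks is counted only if the interval spanning them contains a change-point. It is counted whenever that interval contains exactly one change-point and this lies between the checks. In each of these two sequences of events, those of even index are independent, and so are those of odd index.

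Take $t\in[\lambda^3/(2\eta),2\lambda^3/\eta]$. Up to round $t$, the checks are $o(1/\eta)$ apart and occupy $o(t)$ rounds. Both sequences therefore have $(1+o(1))\eta t$ expected occurrences. By Chernoff's bound, a relative deviation of $\lambda^{-1/2}$ has probability $e^{-\Omega(\lambda^2)}$. Applying this slightly before and slightly after round $\lambda^3/\eta$ proves the claim on $\hat\eta$. The same bound controls the number of changes.

The checks cost $\tilde O(\sqrt T)$. The stopping time depends only on the checks, so we may condition on them and on the environment path, and apply the Exp3.S bound. ∎

**Lemma 2.** Suppose $\|\hat\theta-\theta\|\le\varepsilon$. In the environment $\theta$, an audit takes at most $3Kh$ samples in expectation. In an environment $\theta'$ with $x=\|\theta'-\theta\|\ge8\varepsilon$, it runs through all its stages with probability at least $\alpha_h(x)$.

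**Proof**: Under $\theta$, a stage fails with probability at most $2K|\mathcal O|e^{-2\sqrt h}\le1/12$. The audit thus continues with probability at most $1/3$, and its expected length is at most $Kh\sum_j(2/3)^j=3Kh$.

Under $\theta'$, let $j_0$ be the first index with $w_{j_0}\ge(4/x)^4$. The audit survives the earlier stages with probability at least $4^{-j_0}\ge\min\{1,hx^4/512\}^2$. For $j\ge j_0$, a pass requires a deviation of $x/2$ in a fixed coordinate and direction. This has probability at most $e^{-w_jx^2/2}\le e^{-8\sqrt{w_j}}$, and these bounds sum to at most $h^{-2}$. ∎

### B.2 Proof Of Theorem 1

Fix a large $p$, and put $h=\lceil p^{2/3}\rceil$ and $b=\lfloor p/\sqrt\eta\rfloor$. Cut rounds $2,\dots,T$ into blocks of length $b$. Before each block, reveal all past environments to the agent, including those with nonpositive indices. The current environment $\theta$ and the conditional law $\nu$ of the next one are distributed as $(\theta_0,\nu_0)$, because the change-points are independent of the source.

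For a strategy on one block, let $X$ be its expected regret without a change. Let $Y_t(\theta')$ be its expected regret when there is a single change, to $\theta'$, in round $t$ of the block. Define
$$\rho_\eta(\theta,\nu)=\min_{\text{strategies}}\Big\{X+\eta\sum_{t=1}^b\int Y_t\,d\nu\Big\}.$$
Discarding the cases with several changes gives
$$\mathrm{Reg}^*\ge\lfloor(T-1)/b\rfloor\,(1-\eta)^b\,\mathbb E\,\rho_\eta(\theta_0,\nu_0).\tag{1}$$

Fix $m$, and turn a minimizing strategy into a random routine. Its plays of $\theta$-optimal policies are answered by outcomes drawn in advance from $\theta$. A play of a $\theta$-suboptimal policy in round $t$ becomes a sample at time $t\sqrt\eta$. The tree stops after $m$ samples. This simulation is exact if there is no change or a hidden one.

Let $\sigma$ be the round of the $m$-th sample, with $\sigma=b+1$ if there is none. Consider a hidden change in round $t$. Every later play of a $\theta$-optimal policy costs $g=g(\theta,\theta')$, so
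$$Y_t\ge g\big(\mathbb E(\sigma-t)_+-m\big).$$
For $s\in((t-1)\sqrt\eta,t\sqrt\eta]$, the routine satisfies
$$\tau_s-s\le\sqrt\eta\,\big((\sigma-t)_++1\big)+p\,\mathbf 1[\sigma<t].$$
The event $\{\sigma<t\}$ precedes the change, so it has probability at most $X/(m\Delta_{\min}(\theta))$. Integrating over $s$ gives
$$g\int_0^p\mathbb E[\tau_s-s]\,ds\le\eta\sum_tY_t+\frac{p^2X}{m\Delta_{\min}(\theta)}+(m+1)p\sqrt\eta+\eta .$$
This also holds for changes that are not hidden, since then $g=0$.

The tree samples cost at most $X$ under $\theta$. For large $p$ we have $\alpha_h(\delta)=1-h^{-2}$, so the audits contribute at most $6Kh+p^2/(h^2-1)=O(p^{2/3})$. Averaging over the random routine yields
$$pV(\theta,\nu)\le\Big(1+\frac{p^2}{m\Delta_{\min}(\theta)}\Big)\rho_\eta(\theta,\nu)+(m+1)p\sqrt\eta+\eta+O(p^{2/3}).$$
Letting $\eta\to0$ and then $m\to\infty$ gives $\liminf\rho_\eta\ge pV-O(p^{2/3})$, with a constant that depends only on $K$. By (1) and Fatou's lemma,
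$$\liminf\frac{\mathrm{Reg}^*}{T\sqrt\eta}\ge\Gamma(\mu)-O(p^{-1/3}).$$
Now let $p\to\infty$. ∎

### B.3 A Guarantee For Individual Sequences

For an adviser $\varphi$ with memory $j$, put
$$\psi_\varphi(k)=\sum_R\varphi(R\mid\theta_{k-j+1},\dots,\theta_k)\big[c_R(\theta_k)+g(\theta_k,\theta_{k+1})\,d_R(\theta_k,\theta_{k+1})\big].$$
Also put $B_\eta(\theta)=\mathbb E\,\beta_\theta(G+\lceil1/\eta\rceil)$, where $G$ is geometric with mean $1/\eta$.

**Lemma 3.** Fix $J$. For each of the first $J$ advisers $\varphi$, Algorithm 1 satisfies
$$\mathrm{Reg}\le\mathbb E\sum_{k=1}^N\Big(\frac{\psi_\varphi(k)}{\sqrt\eta}+B_\eta(\theta_k)\Big)+o(T\sqrt\eta).$$
This holds uniformly over $\eta\in[T^{-1+1/J},T^{-1/J}]$ and over deterministic sequences that satisfy the jump condition of Assumption 1 with $\delta=1/J$.

**Proof**: Constants may depend on $J$. The pilot costs $\tilde O(\sqrt T)=o(T\sqrt\eta)$. We condition on a successful pilot and consider the rounds after it. Pathwise statements are made on $\mathcal E$, whose complement contributes $O(T^{-4})$ to the counts and costs below.

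The detector has three properties.

- **(D1)** It does not fire while the current phase lies within one segment.
- **(D2)** If $\hat\theta(a)$ is at least $\delta/2$ from the current law of $a$, it fires within $A$ Step 4 samples of $a$ from the current segment.
- **(D3)** If this distance exceeds $4\varepsilon$, it fires within $n_0$ such samples.

Every cycle samples every policy. Let $D=O(\lambda^2/\sqrt\eta)$ be the length of $A+2$ of the longest cycles plus one estimation. Define $D'=O(\lambda^{12}/\sqrt\eta)$ in the same way, with $n_0$ in place of $A$.

*Step 1: few segments start badly.* Call a phase *settled in a segment* if its estimation lies within that segment. By (D1), each segment has at most one settled phase. Every other completed estimation contains a change-point, so there are $O(N)$ phases.

Call a segment *bad* if its first round belongs to an estimation, or if $\hat\theta$ is at that moment more than $4\varepsilon$ from the previous environment. The initial segment is not counted as bad. Badness is determined when the segment starts.

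By (D2), a segment that is not bad and has length at least $D$ contains a settled phase, and its successor is not bad. By (D3), once any segment has lasted $D'$ rounds, $\hat\theta$ is within $4\varepsilon$ of the truth whenever no estimation is running.

Hence a bad segment starts during an estimation, or follows a segment shorter than $D$, or follows a bad segment shorter than $D'$. By memorylessness, the expected number $U$ of bad segments satisfies
$$U\le O(\eta n_0L)+O(\eta DL)+\eta D'U.$$
Since $\eta D'\to0$, we get $U=O(\eta DL)$. The same bound holds for the expected number of segments shorter than $D$.

*Step 2: exceptional rounds are cheap.* Estimations cost $O(n_0L)$.

After the first $D'$ rounds of a bad segment, and outside estimations, every policy in $S$ has gap at most $2\zeta$. The routine uses $\tilde O(1)$ rounds per cycle. A bad segment therefore costs $O(D'+\zeta/\eta)$ in conditional expectation, and all of them together cost
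$$O\big(\eta DL(D'+\zeta/\eta)\big)=\tilde O(L)+O(\lambda^{-2}L/\sqrt\eta).$$

Next consider a segment that is not bad, but whose predecessor has no settled phase. Its rounds before the first alarm cost at most $D$. Such rounds cost $O(\eta D^2L)=\tilde O(L)$ in total.

All these terms are $o(T\sqrt\eta)$. Every remaining round belongs to a phase settled in some segment $k$, and lies in segment $k$ or $k+1$.

*Step 3: the cost of a settled phase.* Condition on the history up to the choice of its routine $R$, and write $\theta=\theta_k$ and $\theta'=\theta_{k+1}$. We have $\|\hat\theta-\theta\|\le\varepsilon$. So $S$ contains all $\theta$-optimal policies, and its members have gaps at most $2\zeta$. The time to the next change is geometric.

For an upper bound, let $\theta'$ last indefinitely, and let the phase continue until some changed policy has been sampled $A$ times after the change. This takes at most $D$ rounds from the change. By (D2), the real phase ends no later.

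Before the change, the expected number of cycles begun is at most $(1+o(1))/(p\sqrt\eta)$. By Lemma 2, the routine costs at most $p\,c_R(\theta)$ in each. The $\theta$-gaps paid by sweeps total $O(\zeta\lambda^3/\sqrt\eta)=o(1/\sqrt\eta)$. As long as the laws on $S$ are unchanged, the $\theta$-gaps paid by $\mathcal B$ total at most $B_\eta(\theta)$ in expectation, because $D\le1/\eta$.

After the change there are two cases.

- If $\theta'$ differs from $\theta$ on $S$, the sweeps end the phase within $O(A\lambda^{-3}/\sqrt\eta)=o(1/\sqrt\eta)$ rounds.
- Otherwise the change is hidden. A play of $a\in S$ costs $g(\theta,\theta')+\Delta_\theta(a)$, and the second term has already been counted. The routine uses $\tilde O(1)$ further rounds. It remains to bound the delay.

Each position in a cycle contains the change with probability at most $(1+o(1))\sqrt\eta/p$. The routine has finitely many scheduled times, and each request is completed within $\tilde O(1)$ rounds. So, for all but $\tilde O(1)$ positions, the samples scheduled before the change are exactly those taken before it. The exceptional positions add $\tilde O(\sqrt\eta D)=\tilde O(1)$ to the expected delay.

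For the other positions, the tree has the law used to define $\tau_s$. The function $s\mapsto\mathbb E[\tau_s-s]$ is bounded and piecewise linear, with boundedly many pieces, so its Riemann sums converge uniformly. By Lemma 2, each audit after the change ends the phase with conditional probability at least $\alpha_h(\|\theta-\theta'\|)$. Successive audits are at most $(1+o(1))p/\sqrt\eta$ rounds apart. The expected delay is thus at most $(d_R(\theta,\theta')+o(1))/\sqrt\eta$.

With $g_S=g(\theta,\theta')\,\mathbf 1[\theta'=\theta\text{ on }S]$, the phase costs at most
$$\frac{c_R(\theta)+g_S\,d_R(\theta,\theta')+o(1)}{\sqrt\eta}+B_\eta(\theta).\tag{2}$$

*Step 4: learning the routine.* Let $j$ be the longest memory among the advisers. Call a phase *typical* if it, the $j$ phases before it and the phase after it are settled in consecutive segments. By Step 1, the expected number of other phases is $O(1+\eta DL)=o(L)$.

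For a typical phase, all the relevant estimates are accurate to $\varepsilon$. The jump condition makes the indicator in $\hat g$ equal to the one in $g_S$. By uniform continuity, each score is within $o(1)$ of $c_R+g_Sd_R$. Likewise, each recommendation is within $o(1)$ of the one based on the true environments.

All scores are bounded, so the regret of Hedge is $O(\sqrt N)$. Average (2) over the draw of $R$, sum over the settled phases, and compare the Hedge mixture with $\varphi$. Since $g_S\le g$, the lemma follows. ∎

### B.4 Proof Of Theorem 2

By Lemma 3, there are horizons $T_1<T_2<\cdots$ such that the error term at level $J$ is at most $T\sqrt\eta/J$ whenever $T\ge T_J$. They do not depend on $\mu$ or $\eta$. Let $J(T)$ be the largest $J$ with $T_J\le T$, or $1$ if there is none.

Fix $\mu$, $\xi$ and an adviser $\varphi$ from the list. For large $T$, Lemma 3 applies to them at level $J(T)$. Average it over the source. By stationarity and the independence of $N$,
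$$\frac{\mathrm{Reg}}{T\sqrt\eta}\le(1+o(1))\big(\mathbb E\,\psi_\varphi(0)+\sqrt\eta\,\mathbb E\,B_\eta(\theta_0)\big)+o(1).$$
By Assumption 2, $\sqrt\eta\,B_\eta(\theta)$ is uniformly bounded and tends to zero for each $\theta$. Its expectation therefore vanishes by dominated convergence.

It remains to show that $\inf_\varphi\mathbb E\,\psi_\varphi(0)\le\Gamma(\mu)$. Restrict the infimum defining $V$ to the first $n$ rational routines. By dominated convergence, the resulting expectation decreases to $\Gamma(\mu)$ as $n\to\infty$.

For fixed $n$, the losses are bounded, and a minimizing routine is a measurable map from $(\theta_0,\theta_{-1},\dots)$ into a finite-dimensional simplex. By martingale convergence, it is an $L^1$ limit of maps that depend on finitely many environments. Each of these is an $L^1$ limit of continuous simplex-valued maps, and hence of advisers in our list.

Thus $\limsup\mathrm{Reg}/(T\sqrt\eta)\le\Gamma(\mu)$. Theorem 1 and the inequality $\mathrm{Reg}^*\le\mathrm{Reg}$ complete the proof. ∎

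### B.5 Proof Of Corollary 1

Call a $\theta$-suboptimal sample or an audit an *inspection*. Under $\theta$, the number $n$ of inspections in one period satisfies $\mathbb En\le p\,c_R/\Delta_{\min}$.

After a hidden change, the run can be coupled with the unchanged run until the next inspection. The inspections cut $[0,p]$ into $n$ intervals, whose squared lengths sum to at least $p^2/n$. By Jensen's inequality,
$$d_R\ge\frac{p}{2\,\mathbb En}\ge\frac{\Delta_{\min}}{2c_R}.$$
Hence $V\ge\inf_{c>0}\{c+\bar g\Delta_{\min}/(2c)\}=\sqrt{2\Delta_{\min}\bar g}$. If $\bar g=0$, routines with no samples and $p\to\infty$ give $V=0$. This proves the positivity criterion, and Theorem 2 gives the ratio.

For two policies with deterministic outcomes and $\bar g>0$, sample the suboptimal policy every $x$ time units. On seeing a new outcome, take all remaining samples at once, which triggers an audit. Choose $m>p/x+1$ and $h=\lceil p^{2/3}\rceil$, and let $p\to\infty$. Then $c_R\to\Delta_{\min}/x$ and $d_R\to x/2$. Optimizing over $x$ gives equality. ∎

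### B.6 Proof Of Theorem 3

Let $M=|\Theta|$, let $\kappa=3KA$, and let $Y$ be the record of the pilot's checks. Lemma 1 applies because $\Theta$ is finite, so inaccurate pilots make a negligible contribution. Condition on a record with $\hat\eta/\eta\in[1/2,2]$. Then
$$T/b=O(\sqrt T+T\eta^{2/3}),\qquad b=O(\eta^{-2/3}).$$
The pilot, the checks and the final incomplete block cost $\tilde O(\sqrt T+T/b)$. A check that contains no change-point has the wrong label with probability at most $T^{-3}$. Put $\omega=\eta^2(b+\kappa)^2+\eta\kappa+T^{-3}$.

*Step 1: inserting checks.* For every $\pi$, $z$ and $x$,
$$c(\pi^x)\le c(\pi)+\kappa b/x,\qquad d_z(\pi^x)\le\min\{d_z(\pi),x\}+\kappa b/x.\tag{3}$$
Indeed, the inserted checks take at most $KAb/x$ rounds. If the change falls in a step of $\pi$, then $\pi$ runs for at most $x$ more steps before the new environment is identified. The change falls in a check with probability at most $KA/x$, and it then costs at most $x$ further rounds. Other labelling errors contribute less than one.

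Let $F^x_q$ denote $F_q$ with each $d_z$ replaced by $\min\{d_z,x\}$. By (3),
$$F_q(\pi^x)\le F^x_q(\pi)+2\kappa b/x.\tag{4}$$
Every minimizer $\pi$ of $F_q$ therefore satisfies
$$F_q(\pi)=O(\kappa\sqrt b),\qquad q(z)\,d_z(\pi)^2\le16\kappa b.\tag{5}$$
For the first bound, apply (4) with $x=\lceil\sqrt b\rceil$ to the strategy that always plays a $Z_i$-optimal policy. The second is trivial if $d_z<2$. Otherwise, take $x=\lfloor d_z/2\rfloor\ge d_z/4$. Optimality and (4) then give $q(z)d_z/2\le2\kappa b/x$.

*Step 2: reduction to one block.* Let $\mathcal F_i$ contain $Y$, the labels $Z_1,\dots,Z_i$, and the list of all environments entered before block $i$. Let $p_i$ be the true law of $Z_{i+1}$ given $\mathcal F_i$, and let $\pi_i^*$ minimize $F_{p_i}$. Given that list, the future environment path is independent of the past observations of any agent.

The label $Z_i$ is the current environment except with probability $O(\omega)$. When it is, and $z\ne Z_i$, the number $p_i(z)$ is the probability of a single change to $z$ in the free rounds, up to a total error $O(\omega)$. The time of such a change is uniform. The conditional regret of any strategy $\pi$ therefore lies between
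$$(1-\eta b)F_{p_i}(\pi)-O(b\omega)\qquad\text{and}\qquad F_{p_i}(\pi)+O(b\omega).$$
Apply the upper bound to our algorithm, and the lower bound to an informed agent on the same environment path. By (5), the errors total $O(T\omega+\kappa T\eta\sqrt b)=\tilde O(1+T\eta^{2/3})$. If $\pi_i$ is the strategy that we play, this gives
$$\mathrm{Reg}-\mathrm{Reg}^*\le\mathbb E\sum_i\big(F_{p_i}(\pi_i)-F_{p_i}(\pi_i^*)\big)+\tilde O(\sqrt T+T\eta^{2/3}).\tag{6}$$

*Step 3: sensitivity to the forecast.* Let $H_i^2=\sum_z(\sqrt{p_i(z)}-\sqrt{q_i(z)})^2$. For any vector $u$ with entries in $[0,x]$, the Cauchy–Schwarz inequality gives
$$\sum_z|p_i(z)-q_i(z)|\,u_z\le2H_i\Big(\sum_zq_i(z)u_z^2\Big)^{1/2}+xH_i^2,$$
and likewise with $p_i$ and $q_i$ exchanged. By (5), for both $\pi=\hat\pi_i$ and $\pi=\pi_i^*$,
$$|F^x_{p_i}(\pi)-F^x_{q_i}(\pi)|\le e_i:=8H_i\sqrt{M\kappa b}+xH_i^2 .$$
We now use (4) twice, together with the optimality of $\hat\pi_i$:
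$$\begin{aligned}F_{p_i}(\hat\pi_i^x)&\le F_{q_i}(\hat\pi_i)+e_i+2\kappa b/x\\&\le F_{q_i}\big((\pi_i^*)^x\big)+e_i+2\kappa b/x\\&\le F_{p_i}(\pi_i^*)+2e_i+4\kappa b/x.\end{aligned}$$

Put $E=1+\mathbb E[\sum_iH_i^2\mid Y]\le3T/b$, and let $x$ be the largest power of two not exceeding $\min\{b,\sqrt{T/E}\}$. Summing over the at most $T/b$ blocks shows that expert $x$ has expected excess $\tilde O(\sqrt{TE}+T/b)$.

We have $\mathbb E[\ell_i(x)\mid\mathcal F_i]=F_{p_i}(\hat\pi_i^x)$, and all losses are at most $2b\le2\sqrt T$. Also $x\ge\sqrt{b/12}$. From (3), (5) and $p_i\le2q_i+2(\sqrt{p_i}-\sqrt{q_i})^2$, we obtain
$$\mathbb E[\ell_i(x)^2\mid\mathcal F_i]=\tilde O(b+x^2H_i^2).$$
These second moments sum to $\tilde O(T)$ in expectation, so Prod loses only $\tilde O(\sqrt T)$ to expert $x$. Given $Y$, the sum in (6) therefore has expectation $\tilde O(\sqrt{TE}+T/b)$.

*Step 4: the forecast error.* Write $Z$ for the label sequence and $\mathsf I$ for mutual information. Squared Hellinger distance is at most relative entropy, so the chain rule gives
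$$\mathbb E\sum_iH_i^2\le\mathrm{KL}\big(\mathbb P_{Y,Z}\,\|\,\tilde Q_{Y,Z}\big)+\sum_i\mathsf I(Z_{i+1};\mathcal F_i\mid Y,Z_1,\dots,Z_i).\tag{7}$$

Given the environment path, $(Y,Z)$ has the same law under both models. The uniform mixture over rates gives each pattern of change-points at least $1/T$ times its true probability. By data processing, the first term of (7) is at most $I+\log T$.

The second term accounts for environments that the labels miss. Let $W_0$ list the environments entered before the first block. The labels suggest that block $i$ entered no environment if $Z_{i+1}=Z_i$, and only $Z_{i+1}$ otherwise. Let $W_i$ be blank if this suggestion is right, and the true list if it is wrong.

The record $Y$, the labels up to $Z_i$ and $W=(W_0,W_1,\dots)$ determine $\mathcal F_i$. By the chain rule, the second term of (7) is at most the conditional entropy of $W$ given $Y$.

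The list $W_0$ has expected length $\tilde O(1)$, and hence entropy $\tilde O(1)$. For $i\ge1$, the probability that $W_i$ is not blank and its expected length are both $O(\omega)$, so its entropy is $O(\omega\log T)$. Since $b$ has order $b_0=\min\{\sqrt T,\eta^{-2/3}\}$,
$$\mathbb E\,E\le I+\tilde O\big(1+T\eta^2b_0+T\eta/b_0\big).$$
Finally, $T\eta\sqrt{b_0}\le T\eta^{2/3}$ and $T\sqrt{\eta/b_0}\le T\eta+T/b_0$. Jensen's inequality and (6) give the theorem. ∎

### B.7 Proof Of Theorem 4

The environments are the pairs $(u,v)\in\{0,1\}^2$. There are two policies, with deterministic outcomes that both reveal $u$. Policy 1 pays $1/2$, and policy 2 pays $v$.

A bit sequence $y$ defines a deterministic source $\mu_y$ by concatenating *words*. With $u=i\bmod2$, word $i$ is $(u,0)$ if $y_i=0$, and $(u,0),(u,1),(u,0)$ if $y_i=1$. Draw the bits independently with mean $\rho=k/L$, and let $Q$ be the resulting mixture.

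*An informed agent.* It identifies the current word by counting the flips of $u$. If $y_i=0$, it plays policy 1. If $y_i=1$, it tries policy 2 every $\lceil\eta^{-1/2}\rceil$ rounds and keeps it while it pays $1$. Each word of the second kind costs $O(\eta^{-1/2})$ in expectation, and at most $\rho(1+L)$ of them begin on average. Hence
$$\mathbb E_y\,\mathrm{Reg}^*=O(k/\sqrt\eta)=O\big(\sqrt\rho\,\sqrt{kT}\big).$$

*An agent that does not know $y$.* Cut rounds $2,\dots,T$ into windows of length $w=\lfloor(\eta\rho)^{-1/2}/2\rfloor$. Since $\rho\ge\eta$, we have $\eta w\le1/2$. With probability at least $1-2\rho$, the round before a window lies in the first segment of a word. Given this and the past, the bit of that word still has mean $\rho$.

Consider the agent's play in the window when no change occurs.

- Suppose it uses policy 2 with probability at least $1/2$. The window has no change with probability at least $1/2$, so its expected regret is at least $1/8$.
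- Suppose it does not. With probability at least $\rho\eta w/6$, the window has exactly one change, which is hidden and lies in its first half. With conditional probability at least $1/2$, the agent misses this change and loses at least $w/4$. Its expected regret is $\Omega(\rho\eta w^2)=\Omega(1)$.

Thus $\mathbb E_y\,\mathrm{Reg}=\Omega(T/w)=\Omega(\sqrt{kT})$. If $\rho$ is below a small absolute constant, then $\mathbb E_y[\mathrm{Reg}-\mathrm{Reg}^*]=\Omega(\sqrt{kT})$ as well.

Let $I_y$ be the value of $I$ for $\mu_y$. The first $N$ bits determine the first $N$ environments, so
$$\mathbb E_yI_y\le(1+L)\,\rho\log(e/\rho)=O(k\log T).$$
By averaging, for a small absolute constant $c$, some $y$ satisfies
$$\mathrm{Reg}-\mathrm{Reg}^*\ge c\sqrt T\Big(\sqrt k+\frac{I_y}{\sqrt k\,\log T}\Big)\ge c\sqrt{T(k+I_y/\log T)}.\qquad∎$$

## References

- P. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inf. Theory*, 1994.
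- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- T. Banerjee and V. V. Veeravalli. Data-efficient quickest change detection with on–off observation control. *Sequential Analysis*, 2012.
- R. Barlow, L. Hunter and F. Proschan. Optimum checking procedures. *J. SIAM*, 1963.
- L. Besson, E. Kaufmann, O.-A. Maillard and J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 2022.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- W. C. Cheung, D. Simchi-Levi and R. Zhu. Learning to optimize under non-stationarity. *AISTATS*, 2019.
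- A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 2022.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- A. Gerogiannis, Y.-H. Huang and V. V. Veeravalli. Is prior-free black-box non-stationary reinforcement learning feasible? arXiv:2410.13772, 2024.
- A. Gerogiannis, Y.-H. Huang, S. Bose and V. V. Veeravalli. DAL: a practical prior-free black-box framework for piecewise stationary bandits. arXiv:2501.19401, 2025.
- A. Gerogiannis, Y.-H. Huang and V. V. Veeravalli. DARLING: detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.
- Y.-H. Huang, A. Gerogiannis, S. Bose and V. V. Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: a modular approach. arXiv:2501.01291, 2025.
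- R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 1981.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- N. Merhav and M. Feder. Universal prediction. *IEEE Trans. Inf. Theory*, 1998.
- R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. *ALT*, 2012.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
- X. Zhou, Y. Xiong, N. Chen and X. Gao. Regime switching bandits. *NeurIPS*, 2021.
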